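\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\title{Gradient Ascent Computes the Radon-Kolmogorov-Smirnov Distance: \\
Dimension-Free and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Radon-Kolmogorov-Smirnov (RKS) statistic of degree $k$ is the largest difference in sample means attained by one neuron $(w^\T x-b)_+^k$. It is the value of a nonconvex problem, and is computed in practice by gradient methods that come with no guarantee. We prove that gradient ascent with weight decay, started from a Gaussian, reaches a near-global maximum with a probability bounded below independently of the dimension, the sample size and the data. For arbitrary data in the unit ball, $\exp(O(\epsilon^{-2/\min\{k,2\}}))$ restarts give additive error $\epsilon$. Under the Gap Exponential Time Hypothesis, no algorithm of any kind has a better exponent when $k=1,2$. For $k=3$ the optimal time is $\exp(\Theta(\epsilon^{-2/3}))$, which we attain by convex relaxation. Our argument also gives dimension-free guarantees for ReLU networks of every depth, and shows that a single run on a two-layer ReLU network of width $\exp(O(\epsilon^{-2}))$ succeeds with high probability. Finally, the trained RKS test has optimal sample complexity, and for $k=1,2$ its running time exponent is optimal among all tests using polynomially many samples, assuming the subexponential hardness of noisy XOR.
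\end{abstract}

\section{Introduction}

This paper concerns the computational side of nonparametric two-sample testing. We are given samples $x_1,\ldots,x_m\sim P$ and $y_1,\ldots,y_n\sim Q$ in $\R^d$, and must decide whether $P=Q$. For this purpose \citet{paik} introduced the \emph{Radon-Kolmogorov-Smirnov} (RKS) distance, the integral probability metric over the unit ball of $k$th degree Radon total variation \citep{parhi}. They showed that it is witnessed by a single neuron, so that it equals
\[
\rho_k(P,Q)=\sup_{(w,b)\in\S^{d-1}\times[0,\infty)}
\big|\E_P(w^\T x-b)_+^k-\E_Q(w^\T y-b)_+^k\big|.
\]
Write $z_1,\ldots,z_{m+n}$ for the pooled sample, with weights $a_i=1/m$ on the first sample and $a_i=-1/n$ on the second. The test statistic is then
\begin{equation}\label{eq:stat}
T_{d,k}=\max_{(w,b)\in\S^{d-1}\times[0,\infty)}|F(w,b)|,
\qquad F(w,b)=\sum_i a_i(w^\T z_i-b)_+^k .
\end{equation}

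Unlike a kernel maximum mean discrepancy (MMD) \citep{gretton}, this statistic has no closed form. \citet{paik} take the logarithm of the criterion, add a norm penalty, and run a first-order method from random starting points. They point out that they cannot show that any such method finds the global optimum. Their theory of power therefore concerns a statistic that may differ from the one that is computed. This leaves two questions. How close does gradient ascent come to $T_{d,k}$? And could a different algorithm do better?

One would expect the first answer to be disappointing in high dimension. The criterion can have many local maxima, and a random direction is close to the optimal one with probability $e^{-\Omega(d)}$. We show that the dimension is in fact irrelevant. If $\|z_i\|\le1$ for all $i$, then with high probability the best of $N$ runs has error
\[
O\big((\log N)^{-1/2}\big)\ \text{ for } k=1,
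\qquad
O\big((\log N)^{-1}\big)\ \text{ for } k\ge2,
\]
with constants that depend only on $k$. Nothing else is assumed about the data. These rates are slow, but for $k=1,2$ we show, under a standard complexity hypothesis, that no algorithm improves on them in comparable time.

The reason is as follows. With probability of order $e^{-1/(2\delta^2)}$, a draw from $\cN(0,\delta^2I)$ can be written as $w^*+\xi$, where $w^*$ is the optimal direction and $\xi$ looks like typical Gaussian noise. This is a poor solution, since $\|\xi\|\approx\delta\sqrt d$, and it is almost orthogonal to $w^*$ when $d$ is large. However, $\xi$ is nearly invisible on the data, and weight decay erases it at a fixed exponential rate. If we subtract the decaying noise from the iterate, what remains performs gradient ascent \emph{starting from $w^*$}, on a criterion that changes very little over the whole run. It may travel far from $w^*$, but it cannot lose much value.

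\paragraph{Summary of contributions.}
\begin{itemize}
\item We prove a dimension-free lower bound on the probability that gradient ascent finds a near-optimal RKS witness, for every $k\ge1$, with explicit step size and iteration count (Theorem \ref{thm:gd}).
\item We prove an analogue for gradient flow on ReLU networks of any depth (Theorem \ref{thm:deep}), which extends to ordinary training with a Lipschitz loss (Proposition \ref{prop:loss}). For the two-layer mean difference, width can replace restarts (Corollary \ref{cor:wide}).
\item We show that approximating $T_{d,k}$ within $\epsilon$ takes time $\exp(\Theta(\epsilon^{-2/k}))$ for $k=1,2,3$, the positive degrees recommended by \citet{paik} (Theorems \ref{thm:hard} and \ref{thm:cubic}). The lower bound is conditional on Gap-ETH.
\item We bound the power of the test that is actually computed, and give a matching conditional lower bound on the running time exponent of any test when $k=1,2$ (Theorem \ref{thm:test}).
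\end{itemize}

\paragraph{Related work.}
The closest algorithmic work is that of \citet{zhang}. They observed that a random vector of large norm reproduces the predictions of the best unit vector with a dimension-free probability, and our initialization rests on the same fact. As they note, the resulting solution has norm of order $\sqrt d$, so it says nothing about a norm-constrained quantity such as \eqref{eq:stat}. To respect the constraint they switch to a least squares initialization, at cost $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$. In both cases the guarantee comes from the initialization alone. Our contribution is to show that the training dynamics remove the excess norm while keeping the value.

\citet{goel} train a ReLU under squared loss in time $2^{O(1/\epsilon^2)}$, and prove this optimal under a new hypothesis on dense subgraphs. Our reduction for $k=1$ yields their lower bound under Gap-ETH instead. Problem \eqref{eq:stat} is also a form of the Frank-Wolfe step for infinitely wide networks, whose difficulty was identified by \citet{bach}. \citet{park} compute a related statistic by gradient ascent on a log criterion with random restarts. Lower bounds for $k=0$ are given by \citet{munteanu}.

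Global convergence results for gradient methods on general data typically pass to infinite width \citep{chizatbach,mei}, or require a number of neurons exponential in the dimension or rank of the data \citep{safran,chizat}. For Langevin dynamics, \citet{mousavi} obtain learning guarantees in terms of an effective dimension. We know of no earlier bound for noiseless gradient methods that controls the distance to the norm-constrained optimum and is free of both dimension and sample size. Our error terms are Gaussian widths of sets of gradients, a notion of complexity introduced for another purpose by \citet{eldan}.

\section{Global convergence of gradient ascent}

Throughout, $k\ge1$, $\|\cdot\|$ is the Euclidean (or Frobenius) norm, and $\|z_i\|\le1$ for all $i$. For data of radius $\varrho$, the errors in $T_{d,k}$ are multiplied by $\varrho^k$. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line. Note that $\sum_i|a_i|=2$, that $T_{d,k}\le1$, and that the maximum in \eqref{eq:stat} is attained with $b\in[0,1]$. By homogeneity,
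\begin{equation}\label{eq:hom}
|F(w,b)|\le T_{d,k}\|w\|^k\quad\text{for all } w\in\R^d,\ b\ge0 .
\end{equation}
We will use the following classical inequality several times.

\begin{lemma}[\citealp{borell}]\label{lem:shift}
If $\xi\sim\cN(0,\delta^2I)$ and $\cK=-\cK$ is a Borel set, then for every vector $u$,
\[
\P(\xi-u\in\cK)\ge e^{-\|u\|^2/(2\delta^2)}\,\P(\xi\in\cK).
\]
\end{lemma}

\begin{proof}
By a change of variables and the symmetry of $\cK$, the left side equals $e^{-\|u\|^2/(2\delta^2)}\E[\cosh(u^\T\xi/\delta^2);\,\xi\in\cK]$.
\end{proof}

\subsection{Gradient ascent finds a near-optimal witness}

For $k\ge2$ let $F_\delta=F$. For $k=1$, define $F_\delta$ by replacing $t_+$ in \eqref{eq:stat} with $(t_+^2-(t-\delta)_+^2)/(2\delta)$. This function is within $\delta/2$ of $t_+$, and its derivative lies in $[0,1]$ and is $(1/\delta)$-Lipschitz. We maximize
\[
J(w,b)=\frac1k\log|F_\delta(w,b)|-\frac12\|w\|^2 .
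\]
When $k=2$, this is the criterion of \citet{paik} for one neuron with unit outer weight and $\lambda=1$. A \emph{run} draws $w_0\sim\cN(0,\delta^2I)$ and $b_0\sim\mathrm{Unif}[0,1]$ independently, and iterates
\begin{equation}\label{eq:gd}
w_{t+1}=w_t+h\nabla_wJ(w_t,b_t),\qquad
b_{t+1}=\big(b_t+h\,\partial_bJ(w_t,b_t)\big)_+ .
\end{equation}
Its value at time $t$ is $V_t=|F(w_t,b_t)|/\|w_t\|^k$, the mean difference of the normalized neuron. A run that meets a zero of $F_\delta$ stops and has value $0$. By \eqref{eq:hom}, we always have $V_t\le T_{d,k}$.

\begin{theorem}\label{thm:gd}
Fix any $k\ge1$ and let $s=\min\{k,2\}$. There are $c,C>0$, depending only on $k$, such that the following holds for all $d,m,n$, all data in the unit ball, all $0<\delta\le c$ and all $0<h\le c\delta^{2s}$. With probability at least $\frac12\delta^se^{-1/(2\delta^2)}$ over the initialization,
\[
V_t\ge T_{d,k}-C\delta^s\quad\text{for all } t\ge h^{-1}\log(d/\delta).
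\]
\end{theorem}

The proof is in Appendix \ref{app:gd}. For $k=1$ it follows the outline in the introduction. For $k\ge2$ that outline loses $\delta$ rather than $\delta^2$. To recover the second order, we show that the noise costs more than $O(\delta^2)$ only if the iterate moves, and that the gain from moving pays for the excess.

For large $N$, take $\delta=(\log N)^{-1/2}$ and $h=c\delta^{2s}$, and let $\widehat T_N$ be the largest value of $N$ independent runs after $\lceil h^{-1}\log(d/\delta)\rceil$ steps. Theorem \ref{thm:gd} gives
\begin{equation}\label{eq:restarts}
0\le T_{d,k}-\widehat T_N\le C(\log N)^{-s/2}
\quad\text{with probability at least } 1-e^{-\sqrt N/(2\log N)} .
\end{equation}
Each run takes $(m+n)d$ operations, up to factors polynomial in $\log N$ and $\log d$.

\subsection{Deep networks}

\citet{paik} propose deeper networks as a direction for further work. For depth $L\ge2$ and hidden width $r$, let $\theta=(W_1,\ldots,W_L)\in\R^q$ collect matrices $W_1\in\R^{r\times d}$, $W_2,\ldots,W_{L-1}\in\R^{r\times r}$ and $W_L\in\R^{1\times r}$. With $\sigma$ the (unsmoothed) ReLU, define
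\[
f_\theta(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad
F(\theta)=\sum_ia_if_\theta(z_i),\qquad
R(\theta)=\frac{|F(\theta)|}{(\|\theta\|^2/L)^{L/2}} .
\]
The \emph{deep RKS statistic} is $T^{L,r}=\max_{\theta\neq 0} R(\theta)\le1$. By homogeneity and the AM-GM inequality, it is attained at some $\theta^*$ with $\|W^*_l\|=1$ for all $l$ and $F(\theta^*)=T^{L,r}$. Biases can be included by appending a constant coordinate to the data.

We study gradient flow on $\log|F(\theta)|-\|\theta\|^2/2$. That is, we consider absolutely continuous curves with
\begin{equation}\label{eq:flow}
\dot\theta_t\in\partial F(\theta_t)/F(\theta_t)-\theta_t\quad\text{for almost all } t,
\end{equation}
where $\partial$ is the Clarke subdifferential. Solutions exist, and can be continued as long as they stay in a compact subset of $\{F\ne0\}$. Since $F$ is locally Lipschitz and semialgebraic, it obeys the chain rule: for almost all $t$, we have $\frac{d}{dt}F(\theta_t)=G^\T\dot\theta_t$ for every $G\in\partial F(\theta_t)$ \citep[Theorem 5.8]{davis}.

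\begin{theorem}\label{thm:deep}
Let $0<\epsilon<T^{L,r}$, and let $\theta_0\sim\cN(0,\delta^2I)$ with $\delta=\epsilon/(256L\sqrt r)$. With probability at least $\frac12\exp(-2^{15}L^3r/\epsilon^2)$, we have $F(\theta_0)>0$, and every maximal solution of \eqref{eq:flow} is defined for all $t\ge0$ and satisfies
\[
R(\theta_t)\ge T^{L,r}-\epsilon\quad\text{for all } t\ge\tfrac12\log q .
\]
\end{theorem}

The proof is short and shows the main idea, so we give it here.

\begin{proof}
Write $T=T^{L,r}$. Let $n_{i1}(\theta)=\|W_1z_i\|$, and $n_{il}(\theta)=\|W_l\|_{\rm op}$ for $l\ge2$. For a perturbation $\xi$, put $\eta_{il}=n_{il}(\xi)$. Changing one layer at a time gives
\begin{equation}\label{eq:pert}
|f_{\theta+\xi}(z_i)-f_\theta(z_i)|\le\prod_l\big(n_{il}(\theta)+\eta_{il}\big)-\prod_ln_{il}(\theta).
\end{equation}
Passing to Clarke directional derivatives, every $G\in\partial F(\theta)$ satisfies
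\begin{equation}\label{eq:dirder}
|G^\T\xi|\le\sum_i|a_i|\sum_l\eta_{il}\prod_{j\ne l}n_{ij}(\theta).
\end{equation}
Let $D(\xi)=\sum_i|a_i|\big(\prod_l(1+2\eta_{il})-1\big)$. If $\xi\sim\cN(0,\delta^2I)$, the layers are independent and $\E\eta_{il}\le2\delta\sqrt r$, so $\E D(\xi)\le16L\delta\sqrt r=\epsilon/16$. By Markov's inequality, the symmetric set
\[
\cK=\{\xi: D(\xi)\le\epsilon/4,\ \|\xi\|\le4\delta\sqrt q\}
\]
has probability at least $1/2$. As $\|\theta^*\|^2=L$, Lemma \ref{lem:shift} shows that $\xi:=\theta_0-\theta^*$ lies in $\cK$ with the stated probability. Assume that it does, and define
\[
v_t=\theta_t-e^{-t}\xi,\qquad \Phi_t=F(\theta_t)\,e^{(L-\|v_t\|^2)/2}.
\]
Then $v_0=\theta^*$, and $\Phi_0\ge T-D(\xi)>0$ by \eqref{eq:pert}. If $G\in\partial F(\theta_t)$ is the subgradient used in \eqref{eq:flow}, then $\dot v_t=G/F(\theta_t)-v_t$. The chain rule gives
\[
\dot\Phi_t=\Phi_t\|\dot v_t\|^2-e^{-t}e^{(L-\|v_t\|^2)/2}\,G^\T\xi .
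\]
Let $x_l$ be the norm of the $l$th layer of $v_t$. Then $n_{il}(\theta_t)\le x_l+e^{-t}\eta_{il}$ and $e^{(L-\|v_t\|^2)/2}=\prod_le^{(1-x_l^2)/2}$. Also $xe^{(1-x^2)/2}\le1$ and $e^{(1-x^2)/2}\le2$ for all $x$. Hence, while $\Phi_t>0$, inequality \eqref{eq:dirder} gives
\[
\dot\Phi_t\ge-\sum_i|a_i|\sum_l2e^{-t}\eta_{il}\prod_{j\ne l}(1+2e^{-t}\eta_{ij})=\frac{d}{dt}D(e^{-t}\xi).
\]
It follows that $\Phi_t\ge T-2D(\xi)\ge T-\epsilon/2$ throughout. This bounds $F(\theta_t)$ from below and, since $F$ grows polynomially, bounds $\|v_t\|$ from above. So the solution exists for all time. Finally, the same two elementary inequalities give
\[
\frac{\|\theta_t\|}{\sqrt L}\le\Big(1+\frac{2e^{-t}\|\xi\|}{\sqrt L}\Big)e^{(\|v_t\|^2/L-1)/2}.
\]
Therefore $R(\theta_t)\ge(T-\epsilon/2)(1-2\sqrt Le^{-t}\|\xi\|)$, which is at least $T-\epsilon$ once $e^t\ge\sqrt q$.
\end{proof}

Width $r$ is within $2L/\sqrt r$ of unlimited width (Lemma \ref{lem:sparse} in Appendix \ref{app:deep}). So $\exp(O(L^5/\epsilon^4))$ restarts also approximate $\sup_rT^{L,r}$ within $\epsilon$, in any dimension.

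The argument is not confined to mean differences. The next result, proved in Appendix \ref{app:deep}, applies it to ordinary training with weight decay.

\begin{proposition}\label{prop:loss}
Let $\ell_1,\ldots,\ell_M\ge0$ be $C^1$ functions with $|\ell_i'|\le1$ and $\ell_i(0)\le1$. For $\lambda,\epsilon\in(0,1)$ and $z_1,\ldots,z_M$ in the unit ball, let
\[
\mathcal L(\theta)=\frac1M\sum_{i=1}^M\ell_i(f_\theta(z_i))+\frac\lambda2\|\theta\|^2 .
\]
There is $\delta=\delta(L,r,\lambda,\epsilon)$ such that, with probability at least $\frac12\exp(-64L^2(4/\lambda)^Lr/\epsilon^2)$ over $\theta_0\sim\cN(0,\delta^2I)$, every solution of $\dot\theta_t\in-\partial\mathcal L(\theta_t)$ has $\lim_t\mathcal L(\theta_t)\le\min\mathcal L+\epsilon$.
\end{proposition}

\subsection{Width can replace restarts}

For $L=2$, the statistic $T^{2,r}=T^{2,1}$ does not depend on the width. If each $z_i$ is replaced by $(z_i,1)/\sqrt2$, it is the first-degree RKS statistic with a bias of either sign included in the norm. It then lies between $T_{d,1}/2$ and $3T_{d,1}$, as follows from $t_+=t+(-t)_+$.

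\citet{paik} found that training several neurons jointly helps, even though one neuron is enough to attain the optimum. For the flow \eqref{eq:flow}, enough neurons make a single run succeed.

\begin{corollary}\label{cor:wide}
Let $L=2$ and $0<\epsilon<T^{2,1}$, and let $\theta_0$ have i.i.d.\ centered Gaussian entries of any positive variance. With probability at least $1-2\exp(-\frac r2e^{-2^{18}/\epsilon^2})$, every maximal solution of \eqref{eq:flow} satisfies $\lim_{t\to\infty}R(\theta_t)\ge T^{2,1}-\epsilon$.
\end{corollary}

The proof is in Appendix \ref{app:deep}.

\section{Optimality}

\subsection{The cost of computing the statistic}

The Gap Exponential Time Hypothesis (Gap-ETH) of \citet{dinur} and \citet{manurangsi} concerns 3-CNF formulas with $D$ variables and $O(D)$ clauses. It asserts that, for some constant $\eta>0$, no randomized algorithm running in time $2^{o(D)}$ distinguishes satisfiable formulas from those in which every assignment violates an $\eta$ fraction of the clauses.

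\begin{theorem}\label{thm:hard}
Fix $k\in\{1,2,3\}$. Under Gap-ETH, no randomized algorithm approximates $T_{d,k}$ within $\epsilon$, for all $\epsilon$ and all data in the unit ball, in time $2^{o(\epsilon^{-2/k})}\poly(m,n,d)$.
\end{theorem}

The proof is in Appendix \ref{app:hard}. For $k=1,2$, the bound \eqref{eq:restarts} matches it up to the constant in the exponent. For $k=3$ it is matched by a different algorithm, given in Appendix \ref{app:cubic}. That algorithm uses the same Gaussian starting point, followed by two convex programs.

\begin{theorem}\label{thm:cubic}
Fix any $k\ge3$. There is a randomized algorithm running in time $\exp(C\epsilon^{-2/3})\poly(m,n,d)$ that, with probability at least $2/3$, returns $(w,b)\in\S^{d-1}\times[0,1]$ with $|F(w,b)|\ge T_{d,k}-\epsilon$.
\end{theorem}

\subsection{The cost of testing}

A test need not compute $T_{d,k}$, so Theorem \ref{thm:hard} does not rule out a faster test with the same power. For that we need an average-case assumption.

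A \emph{noisy $\ell$-XOR equation} for $\chi\in\{\pm1\}^D$ is a pair $(I,y)$, where $I$ is a uniform $\ell$-subset of $\{1,\ldots,D\}$, and $y$ is $\prod_{i\in I}\chi_i$ with its sign flipped with probability $1/4$. The \emph{noisy XOR hypothesis} asserts that for every $A>0$ and $\gamma<1$ there is an $\ell$ with the following property. No algorithm running in time $\exp(D^\gamma)$ distinguishes, with advantage $1/3$, between $D^A$ independent such equations for a uniform $\chi$ and $D^A$ equations with uniform signs $y$. This agrees with the best known refutation algorithms \citep{raghavendra} and with sum-of-squares lower bounds \citep{kothari}. Its use for margin problems follows \citet{daniely}.

\begin{theorem}\label{thm:test}
Fix any $k\ge1$, let $m=n$, and consider distributions on the unit ball.
\begin{enumerate}
\item[(i)] Fix $\alpha,\beta\in(0,1)$. The permutation test based on $\widehat T_N$, with $B\ge2/\alpha$ random permutations, has level $\alpha$. There is $C=C(k,\alpha,\beta)$ such that, for $N\ge C$, its power is at least $1-\beta$ whenever
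\[
\rho_k(P,Q)\ge C\big(n^{-1/2}+(\log N)^{-\min\{k,2\}/2}\big).
\]
\item[(ii)] Assume the noisy XOR hypothesis, and fix $A>0$ and $\gamma<2/k$. No test distinguishes $P=Q$ from $\rho_k(P,Q)\ge\epsilon$, for all $d$ and all small $\epsilon$, with both error probabilities at most $1/3$, using $n\le\epsilon^{-A}$ samples and time $\exp(\epsilon^{-\gamma})\poly(d)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:test}. Already for distributions on two points, order $\epsilon^{-2}$ samples are necessary. So for $k=1,2$ the trained RKS test has both the optimal sample size and the optimal running time exponent. By (ii), a test that runs in polynomial time, such as MMD with an efficiently computable kernel, needs a number of samples superpolynomial in $1/\epsilon$.

\section{Discussion}

We showed that near-optimal RKS witnesses attract a set of initializations whose Gaussian measure is bounded below uniformly over dimensions and data sets. For the first two degrees this makes gradient ascent with restarts an optimal algorithm in the worst case.

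The results have several limits. We analyzed plain gradient ascent with weight decay, whereas \citet{paik} use Adam with a path norm penalty. The bounds are exponential, as Theorem \ref{thm:hard} indicates they must be, and are not advice on how many restarts to use on a given data set. The error is additive at the scale of the data. For isotropic data of radius $\sqrt d$, constant accuracy for $k=1,2$ therefore still costs $e^{O(d)}$ in our bounds. The case $k=0$, where there are no useful gradients, is not covered.

Two questions remain open. We have not determined whether a gradient method attains the exponent $2/3$ when $k=3$. For $k\ge4$, our results only place the optimal exponent for computing $T_{d,k}$ between $2/k$ (under the noisy XOR hypothesis) and $2/3$.

\appendix

\section{Proof of Theorem \ref{thm:gd}}\label{app:gd}

Write $T=T_{d,k}$, and let $p^*=(w^*,b^*)\in\S^{d-1}\times[0,1]$ attain it. Negating all the $a_i$ does not change the iterates, so assume $F(p^*)=T$. We may also assume $T\ge C_0\delta^s$ for a large constant $C_0$, since otherwise the claim follows from $V_t\ge0$.

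Put $\xi=w_0-w^*$. In each case below we specify a symmetric set $\cK$ of measure at least $1/2$ under $\cN(0,\delta^2I)$, and work on the event
\[
\xi\in\cK,\qquad|b_0-b^*|\le\delta^s .
\]
By Lemma \ref{lem:shift}, this event has probability at least $\frac12\delta^se^{-1/(2\delta^2)}$.

For a vector $\zeta$ to be chosen, let $\gamma_t=(1-h)^t$, $v_t=w_t-\gamma_t\zeta$ and $p_t=(v_t,b_t)$. For $p=(v,b)$ and $\gamma\in[0,1]$, define
\[
G_\gamma(p)=F_\delta(v+\gamma\zeta,b),\qquad
J_\gamma(p)=\frac1k\log G_\gamma(p)-\frac12\|v\|^2 .
\]
Subtracting $\gamma_{t+1}\zeta=(1-h)\gamma_t\zeta$ from \eqref{eq:gd} shows that, when $G_{\gamma_t}(p_t)>0$, the point $p_{t+1}$ is the projection of $p_t+h\nabla J_{\gamma_t}(p_t)$ onto $\{b\ge0\}$. Let $\cD_j=\{(v,b):\|v\|\le j,\ 0\le b\le j\}$.

\begin{lemma}\label{lem:ascent}
Suppose that on $\cD_4$ the gradient of $G_{\gamma_t}$ is bounded by $K$ and is $(K/\delta)$-Lipschitz. If $p_t\in\cD_3$, $G_{\gamma_t}(p_t)\ge\delta^s$ and $h\le c(K)\delta^{2s}$, then $p_{t+1}\in\cD_4$ and
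\[
J_{\gamma_t}(p_{t+1})\ge J_{\gamma_t}(p_t)+\frac{\|p_{t+1}-p_t\|^2}{2h}.
\]
\end{lemma}

\begin{proof}
The step has length at most $h(K\delta^{-s}+3)\le\min\{1,\delta^s/(2K)\}$. So the segment from $p_t$ to $p_{t+1}$ lies in $\cD_4$, and $G_{\gamma_t}\ge\delta^s/2$ on it. There, $\nabla J_{\gamma_t}$ has Lipschitz constant at most $2K\delta^{-1-s}+4K^2\delta^{-2s}+1\le1/h$. The projection satisfies $\nabla J_{\gamma_t}(p_t)^\T(p_{t+1}-p_t)\ge\|p_{t+1}-p_t\|^2/h$, and the claim follows.
\end{proof}

As in the proof of Theorem \ref{thm:deep}, we also have
\begin{equation}\label{eq:norm}
\|w_t\|\le\big(1+2\gamma_t\|\zeta\|\big)\,e^{(\|v_t\|^2-1)/2},
\end{equation}
and $\gamma_t\le\delta/d$ when $t\ge h^{-1}\log(d/\delta)$.

\paragraph{Case $k=1$.}
Take $\zeta=\xi$, $C_0=50$, and
\[
\cK=\Big\{\xi:\sum_i|a_i||\xi^\T z_i|\le8\delta,\ \|\xi\|\le4\delta\sqrt d\Big\},
\]
which has measure at least $1/2$ by Markov's inequality. Then $|\partial_\gamma G_\gamma|\le8\delta$ and $|G_\gamma-F|\le9\delta$ everywhere. The smoothness condition of Lemma \ref{lem:ascent} holds with an absolute constant $K$.

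Let $\Phi_t=G_{\gamma_t}(p_t)e^{(1-\|v_t\|^2)/2}$. We claim that
\begin{equation}\label{eq:phi}
\Phi_t\ge T-11\delta-14\delta(1-\gamma_t)\quad\text{for all } t.
\end{equation}
This holds for $t=0$, because $v_0=w^*$ and $F$ is $2$-Lipschitz in $b$. Suppose it holds at time $t$. Then $\Phi_t\ge T/2$, so $G_{\gamma_t}(p_t)\ge T/4>9\delta$. Thus $F(p_t)>0$, which forces $b_t<\|v_t\|$. By \eqref{eq:hom}, $G_{\gamma_t}(p_t)\le T(\|v_t\|+1)$, and together with $\Phi_t\ge T/2$ this forces $\|v_t\|\le3$.

Lemma \ref{lem:ascent} therefore applies, and moving from $p_t$ to $p_{t+1}$ at fixed $\gamma_t$ does not decrease $\Phi$. Replacing $\gamma_t$ by $\gamma_{t+1}$ then costs at most $8\sqrt e\,\delta(\gamma_t-\gamma_{t+1})\le14\delta(\gamma_t-\gamma_{t+1})$. This proves \eqref{eq:phi}.

Since $|F-F_\delta|\le\delta$, we get $F(w_t,b_t)\ge(T-27\delta)e^{(\|v_t\|^2-1)/2}$. Dividing by \eqref{eq:norm} gives $V_t\ge T-C\delta$ for the stated $t$.

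\paragraph{Case $k\ge2$.}
Put $\omega=\delta^2/T\le1/C_0$, $c_1=e^{-3k/2}/2$ and $\kappa=c_1/100$. The constants below do not depend on $C_0$, which is chosen last.

\emph{Step 1: choice of $\zeta$.} Let $Z=\sum_i|a_i|z_iz_i^\T$, so that $\tr Z\le2$. Take the span of the eigenvectors of $Z$ with eigenvalue at most $T$, and let $\Pi$ be the orthogonal projection onto its intersection with $(w^*)^\perp$. Then
\[
\Pi Z\Pi\preceq TI,\qquad\Pi w^*=0,\qquad\operatorname{rank}(I-\Pi)\le2/T+1\le3/T .
\]
We take $\zeta=\Pi\xi$. By \eqref{eq:hom}, $w^*$ maximizes $F(w,b^*)-T\|w\|^k$ over $\R^d$. So $\nabla_wF(p^*)=kTw^*$, and $X(p):=\zeta^\T\nabla_wF(p)$ vanishes at $p^*$.

\emph{Step 2: the set $\cK$.} Let $\cK$ be the set of $\xi$ for which
\begin{align}
&\|\xi-\zeta\|^2\le C\omega,\qquad\|\xi\|\le C\delta\sqrt d,\label{eq:K1}\\
&\textstyle\sum_i|a_i|(x^\T z_i)^2(1+|x^\T z_i|)^k\le C\delta^2\quad\text{for } x=\xi\text{ and } x=\zeta,\label{eq:K2}\\
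&|X(p)|\le C\delta^2+\kappa T\|p-p^*\|^2\quad\text{for all } p\in\cD_4.\label{eq:K3}
\end{align}
This set is symmetric. For $\xi\sim\cN(0,\delta^2I)$ and large $C$, conditions \eqref{eq:K1} and \eqref{eq:K2} hold together with probability at least $3/4$, by Markov's inequality.

For \eqref{eq:K3}, let $\tilde z_i=(z_i,-1)$ and $\tilde Z=\sum_i|a_i|\tilde z_i\tilde z_i^\T$, so that $\tr\tilde Z\le4$. The derivative of $t_+^k$ is Lipschitz on $(-\infty,4]$. For $p,p'\in\cD_4$ and a unit vector $u$ in the range of $\Pi$, the Cauchy-Schwarz inequality gives
\[
\big|u^\T(\nabla_wF(p)-\nabla_wF(p'))\big|
\le C\sum_i|a_i||u^\T z_i||\tilde z_i^\T(p-p')|
\le C\sqrt T\,\|\tilde Z^{1/2}(p-p')\| .
\]
So the increments of the centered Gaussian process $X$ have variance at most those of
\[
Y(p)=C\delta\sqrt T\,g^\T\tilde Z^{1/2}(p-p^*),\qquad g\sim\cN(0,I).
\]
The Sudakov-Fernique inequality states that, of two Gaussian processes with the same mean function, the one with smaller increment variances has the smaller expected supremum \citep{chatterjee}. Hence
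\[
\E\sup_{p\in\cD_4}\big(X(p)-\kappa T\|p-p^*\|^2\big)
\le\E\sup_p\big(Y(p)-\kappa T\|p-p^*\|^2\big)
=\frac{C^2\delta^2\tr\tilde Z}{4\kappa}.
\]
The supremum on the left is nonnegative, and the same bound holds for $-X$. By Markov's inequality, \eqref{eq:K3} holds with probability at least $3/4$ when its constant is large. Thus $\cK$ has measure at least $1/2$.

\emph{Step 3: consequences of $\xi\in\cK$.} By \eqref{eq:K2}, $\sum_i|a_i|(1+|\zeta^\T z_i|)^k\le C$, so the smoothness condition of Lemma \ref{lem:ascent} holds with $K=K(k)$. Also by \eqref{eq:K2}, $\partial_\gamma G_\gamma(p)=\zeta^\T\nabla_wF(v+\gamma\zeta,b)$ is within $C\delta^2$ of $X(p)$ on $\cD_4$. Thus, for $p\in\cD_4$ and $\gamma\in[0,1]$,
\begin{equation}\label{eq:drift}
|\partial_\gamma G_\gamma(p)|\le T\big(C_1\omega+\kappa\|p-p^*\|^2\big)\le c_1T .
\end{equation}
The last step uses $\|p-p^*\|^2\le41$ and that $C_0$ is large.

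Let $E_t=J_{\gamma_t}(p_t)$, $E^*=\frac1k\log T-\frac12$ and $x=\xi^\T w^*=(\xi-\zeta)^\T w^*$. By \eqref{eq:K1}, $x^2\le C\omega$. Taylor's theorem at $p^*$, with \eqref{eq:K2} and $|b_0-b^*|\le\delta^2$, gives
\[
G_1(p_0)=F(w^*+\xi,b_0)\ge T(1+kx-C\omega).
\]
Since $v_0=w^*+\xi-\zeta$, we also have $\frac12\|v_0\|^2\le\frac12+x+C\omega$. On taking logarithms, the terms linear in $x$ cancel, and we obtain
\begin{equation}\label{eq:init}
E_0\ge E^*-C_2\omega,\qquad\|p_0-p^*\|^2\le C_2\omega .
\end{equation}

\emph{Step 4: induction.} Let $C_3=2C_2+C_1/c_1$, and take $C_0$ so large that $C_3\omega\le1$ and $\omega\le2c_1$. We claim that for all $t$,
\[
p_t\in\cD_3,\qquad G_{\gamma_t}(p_t)>0,\qquad E_t\ge E^*-C_3\omega .
\]
For $t=0$ this follows from \eqref{eq:init}. Suppose it holds up to time $t$, and let $j\le t$. Then $G_{\gamma_j}(p_j)\ge e^{k(E^*-1)}=2c_1T\ge\delta^2$, so Lemma \ref{lem:ascent} applies at time $j$. In particular $p_{j+1}\in\cD_4$ and $G_{\gamma_j}(p_{j+1})\ge e^{kE_j}\ge2c_1T$. By \eqref{eq:drift}, $G_\gamma(p_{j+1})\ge c_1T$ for all $\gamma\in[0,1]$. As $\gamma_j-\gamma_{j+1}=h\gamma_j$, it follows that
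\begin{equation}\label{eq:step}
E_{j+1}\ge E_j+\frac{\|p_{j+1}-p_j\|^2}{2h}-\frac{h\gamma_j}{c_1}\big(C_1\omega+\kappa\|p_{j+1}-p^*\|^2\big).
\end{equation}
Let $A=h^{-1}\sum_{j\le t}\|p_{j+1}-p_j\|^2$. By \eqref{eq:init} and the Cauchy-Schwarz inequality,
\[
\|p_{j+1}-p^*\|^2\le2C_2\omega+2(j+1)hA .
\]
Now sum \eqref{eq:step} over $j\le t$, using $\sum_{j\ge0}h\gamma_j=\sum_{j\ge0}h^2(j+1)\gamma_j=1$. This gives
\[
E_{t+1}\ge E_0+\frac A2-\frac{C_1\omega+2\kappa C_2\omega+2\kappa A}{c_1}\ge E^*-C_3\omega .
\]

It remains to check that $p_{t+1}\in\cD_3$. We saw that $F(p_{t+1})=G_0(p_{t+1})>0$, so $b_{t+1}<\|v_{t+1}\|$. By \eqref{eq:hom} and \eqref{eq:drift}, $G_{\gamma_{t+1}}(p_{t+1})\le T(1+\|v_{t+1}\|)^k$. With $E_{t+1}\ge E^*-1$, this yields $\frac12\|v_{t+1}\|^2-\log(1+\|v_{t+1}\|)\le\frac32$, so $\|v_{t+1}\|\le3$. The claim is proved.

\emph{Step 5: conclusion.} We have
\[
F(w_t,b_t)=e^{kE_t+k\|v_t\|^2/2}\ge Te^{-kC_3\omega}e^{k(\|v_t\|^2-1)/2}.
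\]
Dividing by the $k$th power of \eqref{eq:norm} gives $V_t\ge T-kC_3\delta^2-2k\gamma_t\|\xi\|$. By \eqref{eq:K1}, this is at least $T-C\delta^2$ for the stated $t$. \qed

\section{Proofs of Proposition \ref{prop:loss} and Corollary \ref{cor:wide}}\label{app:deep}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
Let $B=2/\sqrt\lambda$ and $\delta=\epsilon/(16LB^{L-1}\sqrt r)$. A minimizer $\theta^*$ has $\mathcal L(\theta^*)\le\mathcal L(0)\le1$, so $\|\theta^*\|^2\le B^2/2$. In the notation of the proof of Theorem \ref{thm:deep}, put
\[
D(\xi)=\frac1M\sum_i\Big(\prod_l(B+\eta_{il})-B^L\Big).
\]
For $\xi\sim\cN(0,\delta^2I)$ we have $\E D(\xi)\le4LB^{L-1}\delta\sqrt r=\epsilon/4$. By Lemma \ref{lem:shift}, $\xi:=\theta_0-\theta^*$ satisfies $D(\xi)\le\epsilon/2$ with probability at least $\frac12e^{-B^2/(4\delta^2)}$, which is the stated bound.

Let $v_t=\theta_t-e^{-\lambda t}\xi$ and $E_t=M^{-1}\sum_i\ell_i(f_{\theta_t}(z_i))+\frac\lambda2\|v_t\|^2$. By \eqref{eq:pert}, $E_0\le\mathcal L(\theta^*)+D(\xi)$. The chain rule holds for each map $\theta\mapsto f_\theta(z_i)$, and hence for the average loss. If $G$ is the subgradient of the average loss used by the flow, then $\dot v_t=-G-\lambda v_t$, and
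\[
\dot E_t=-\|\dot v_t\|^2-\lambda e^{-\lambda t}G^\T\xi .
\]
While $E_t\le2$ we have $\|v_t\|\le B$. So \eqref{eq:dirder}, with $1/M$ in place of $|a_i|$, gives $\dot E_t\le-\frac{d}{dt}D(e^{-\lambda t}\xi)$. Thus $E_t\le\mathcal L(\theta^*)+\epsilon<2$ for all $t$. Finally, $\mathcal L(\theta_t)$ is nonincreasing and $\mathcal L(\theta_t)-E_t\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wide}]
The proof uses two familiar facts: neurons decouple under a linear criterion \citep{maennel}, and normalized values increase along homogeneous gradient flows \citep{lyu}.

Suppose $F(\theta_0)>0$. The criterion increases along \eqref{eq:flow}, so $F(\theta_t)$ stays between positive constants and $\theta_t$ is bounded. Since $F$ is $2$-homogeneous, the curve $u=e^t\theta_t$, in the time $\tau=\int_0^tdt'/F(\theta_{t'})$, solves
\begin{equation}\label{eq:free}
u'(\tau)\in\partial F(u(\tau)),\qquad\tau\in[0,\infty).
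\end{equation}
Conversely, a solution of \eqref{eq:free} with $F(u(0))>0$ gives a solution of \eqref{eq:flow}, on setting $e^{2t}=1+2\int_0^\tau F(u)$. Along \eqref{eq:free}, Euler's identity $u^\T u'=2F(u)$ gives
\[
(\log\|u\|)'=R(u),\qquad
R(u)'=\frac{2\big(\|u'\|^2\|u\|^2-(u^\T u')^2\big)}{\|u\|^4}\ge0 .
\]
Therefore $\lim R=\lim\tau^{-1}\log\|u(\tau)\|$.

Apply this first with $r=1$. By Theorem \ref{thm:deep}, there is a set of initial points, of Gaussian measure at least $\pi=\frac12e^{-2^{18}/\epsilon^2}$, on which $F>0$ and from which every solution of \eqref{eq:free} has exponential growth rate at least $T^{2,1}-\epsilon$. Since \eqref{eq:free} is invariant under scaling, we may replace this set by the cone $U$ it generates. The measure of $U$ does not depend on the variance.

For general $r$, the function $F$ is a sum over neurons, so each neuron's block $u_j$ solves the one-neuron version of \eqref{eq:free}. If some $u_j(0)\in U$, then $\|u\|\ge\|u_j\|$ gives $\lim R\ge T^{2,1}-\epsilon$. The case $F(\theta_0)<0$ is the same after negating the output weights. With probability at least $1-2(1-\pi)^r$, there is a suitable neuron for each sign. On that event $F(\theta_0)\ne0$ almost surely, as it is a nonzero linear function of the output weights.
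\end{proof}

\begin{lemma}\label{lem:sparse}
For all $r$ and $r'$, $T^{L,r}\ge T^{L,r'}-2L/\sqrt r$.
\end{lemma}

\begin{proof}
We use Maurey's sampling argument. Take a network whose layers have norm at most $1$. Fix a hidden layer whose neurons have incoming weights $u_j$ and outgoing weights $o_j$, so that $S=\sum_j\|u_j\|\|o_j\|\le1$. Sample $r$ neurons independently with probabilities $\|u_j\|\|o_j\|/S$, and give them the weights $u_j/(\|u_j\|\sqrt r)$ and $So_j/(\|o_j\|\sqrt r)$. All layers still have norm at most $1$. At each data point, the next layer's preactivation is unbiased, with mean squared error at most $1/r$. So $F$ changes by at most $2/\sqrt r$ in expectation. Start from an optimal network of width $r'$, and do this for each hidden layer in turn.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Consider a graph with $D$ vertices, edge set $E$ and maximum degree at most $\Delta$, and let $\mu D$ be the size of its maximum cut. By Gap-ETH and the linear-size reductions of \citet{py}, there are constants $\Delta$ and $\eta>0$ such that $\mu$ cannot be approximated within $\eta$ in time $2^{o(D)}$. By adding isolated vertices, we may take $D$ to be a perfect square. Constants in this section may depend on $\Delta$.

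Let $\phi(t)=(t-b)_+^k$. In each case we construct $H(w,b)$, a signed sum of $O(D)$ terms $\phi(w^\T x)$ with rational $x$ of norm at most $2$. Put the points $x/2$ of the positive terms in one sample and those of the negative terms in the other. Pad both with zeros to a common size $n=O(D)$. Then $T_{d,k}=2^{-k}n^{-1}\max|H|$, with the maximum over $\|w\|=1$ and $b\ge0$. We will show that
\begin{equation}\label{eq:goal}
\max|H|=\alpha_0+\alpha_1D^{1-k/2}(\mu+e),\qquad|e|\le\eta/2,
\end{equation}
where $\alpha_0$ is known and $\alpha_1>0$ is a constant. Approximating $T_{d,k}$ within $\epsilon=cD^{-k/2}$ then determines $\mu$ within $\eta$, and the theorem follows. Below, $A$ and $B$ are large constant integers.

\paragraph{Case $k=1$.}
Let $w=y\in\R^D$ and
\[
H=\sum_{ij\in E}\sum_\pm\phi(\pm(y_i-y_j))+B\sum_i\sum_\pm\phi(\pm y_i).
\]
All terms are positive, so $b=0$ is optimal. Put $Y=\sqrt Dy$ and $e_i=\big||Y_i|-1\big|$. Since $\sum_iY_i^2=D$,
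\[
\sqrt D\,H=BD+\sum_{ij\in E}|Y_i-Y_j|-\frac B2\sum_ie_i^2 .
\]
Rounding $Y$ to a sign vector bounds the edge sum by $2\mu D+\Delta\sum_ie_i$. So $\sqrt DH\le D(B+2\mu+\Delta^2/(2B))$. A maximum cut attains $D(B+2\mu)$, which proves \eqref{eq:goal}.

If each of these points is given the label $1$, the mean squared error of the unit $(w^\T x)_+$ with $\|w\|\le1$ is $1-H(w,0)/n+O(1/D)$. So under Gap-ETH, training one ReLU within $\epsilon$ cannot be done in time $2^{o(1/\epsilon^2)}\poly(n,d)$. This is the bound of \citet{goel} mentioned in the introduction.

\paragraph{Case $k=2$.}
Let $w=(u,y)\in\R\times\R^D$ and
\[
H=A\sum_i\sum_\pm\phi(u/\sqrt D\pm y_i)+\sum_{ij\in E}\sum_\pm\phi(\pm(y_i-y_j))+2\Delta\sum_i\sum_\pm\phi(\pm y_i).
\]
Again $b=0$ is optimal. Let $S$ be the graph Laplacian plus $2\Delta I$, so that $2\Delta I\preceq S\preceq4\Delta I$. Using $t_+^2=t^2-(-t)_+^2$, on the sphere we have
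\[
H=2A+y^\T Sy-A\Psi,\qquad\Psi=\sum_i\sum_\pm(\pm y_i-u/\sqrt D)_+^2 .
\]
Let $\Lambda$ be the maximum of $y^\T Sy$ over unit vectors in the cone $\{\Psi=0\}$. For any unit $w$, the cone contains a point $(u',y')$ of norm at most $1$ with $\|y-y'\|^2\le\Psi$: clip $y$ if $u\ge0$, and take the origin otherwise. Hence $y^\T Sy\le\Lambda+8\Delta\sqrt\Psi$, and
\[
2A+\Lambda\le\max H\le2A+\Lambda+16\Delta^2/A .
\]
Now $\Lambda=\max_{Y\in[-1,1]^D}Y^\T SY/(D+\|Y\|^2)\le2\Delta$. So $Y^\T(S-\Lambda I)Y$ is convex, and its maximum $\Lambda D$ over the cube is attained at a vertex. This gives $\Lambda=\Delta+2\mu$, and \eqref{eq:goal} follows.

\paragraph{Case $k=3$.}
Let $w=(u,y)$ and $H=AH_0+H_1$, where
\begin{align*}
H_0&=\phi(u)+2\sum_i\big(\phi(u+y_i/2)+\phi(u-y_i/2)-2\phi(u)\big),\\
H_1&=\sum_{ij\in E}\sum_\pm\phi(\pm(y_i-y_j))+B\sum_i\sum_\pm\Big(\phi(\pm y_i)-2\phi\big(\pm y_i-u/(2\sqrt D)\big)\Big).
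\end{align*}
The role of $H_0$ is to fix $u$, $b$ and the sign of $H$. By convexity $H_0\ge0$. Put $\tau=u-b$ and $u_*=1/\sqrt2$. If $\tau\le0$ then $H_0\le1/4$. If $\tau\ge0$ then
\[
H_0=\tau^3+3\tau\|y\|^2+2\sum_i(|y_i|/2-\tau)_+^3 .
\]
For $0\le\tau\le1/2$, this is at most $3\tau-2\tau^3+2(1/2-\tau)^3\le5/4$. For $\tau\ge1/2$, the last sum vanishes and
\begin{equation}\label{eq:H0}
H_0\le3u-2u^3-\tfrac34b\le\sqrt2-(u-u_*)^2-\tfrac34b .
\end{equation}

Take $b=0$, $u=u_*$ and $y=u_*\chi/\sqrt D$, where $\chi\in\{\pm1\}^D$ is a maximum cut. This gives
\begin{equation}\label{eq:cutvalue}
H=A\sqrt2+D^{-1/2}u_*^3\big(8\mu+\tfrac34B\big).
\end{equation}
Also $|H_1|\le C_B$ everywhere, for a constant $C_B$ depending on $B$. So when $A$ is large compared with $B$, the maximum of $|H|$ is a maximum of $H$, attained where $\tau\ge1/2$.

In that region, decreasing $b$ to $0$ lowers $H_1$ by at most $6Bb\|y\|^2\le6Bb$. At $b=0$, with $Y=\sqrt Dy/u$,
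\[
H_1=u^3D^{-3/2}\Big(\sum_{ij\in E}|Y_i-Y_j|^3+B\sum_i\psi(|Y_i|)\Big),\qquad\psi(t)=t^3-2(t-\tfrac12)_+^3 .
\]
The difference $\frac34t^2-\psi(t)$ equals $t^2(\frac34-t)$ on $[0,\frac12]$, and $(t-1)^2(t-\frac14)$ on $[\frac12,\infty)$. So with $e_i=(|Y_i|-1)_+$,
\[
\psi(|Y_i|)\le\tfrac34Y_i^2-\tfrac34e_i^2-e_i^3 .
\]
The edge sum is convex, so it is at most $8\mu D$ on $[-1,1]^D$. By clipping, it is at most $8\mu D+C\sum_i(e_i+e_i^3)$ in general. Since $\sum_iY_i^2=D(1-u^2)/u^2$, for large $B$ we obtain
\[
H_1\le D^{-1/2}\Big(u^3(8\mu+C/B)+\tfrac34Bu(1-u^2)\Big)+6Bb .
\]
The bracket is $C_B$-Lipschitz in $u$. Adding $A$ times \eqref{eq:H0}, with $A\ge8B$, shows that $\max H$ exceeds \eqref{eq:cutvalue} by at most $CD^{-1/2}/B+C_B/D$. This proves \eqref{eq:goal} for large $B$ and $D$. \qed

\section{Proof of Theorem \ref{thm:cubic}}\label{app:cubic}

Let $\delta=c\epsilon^{1/3}$. We try both signs of the weights $a_i$, and every $b$ in a grid of mesh $\delta^3$ on $[0,1]$. It then suffices to maximize $f(w)=\sum_ia_i\phi(w^\T z_i)$ over the sphere within $C\delta^3$. Here $\phi(t)=(t-b)_+^k$ for $t\le1$, and we continue $\phi$ to $t>1$ by its second-order Taylor polynomial at $1$. Thus $\phi''$ is bounded and Lipschitz.

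Let $w^*$ be a maximizer. There is $\lambda\in[-2k,2k]$ with $\nabla f(w^*)=\lambda w^*$, and $H^*=\nabla^2f(w^*)-\lambda I$ is negative semidefinite on $(w^*)^\perp$. Define
\[
|u|_3=\Big(\sum_i|a_i||u^\T z_i|^3\Big)^{1/3},\qquad
\nu(u)=\frac{|u|_3}\delta+\|u\|,\qquad
\Gamma(S)=\sum_i|a_i|(z_i^\T Sz_i)^{3/2}.
\]
The function $\Gamma$ is convex on positive semidefinite matrices. We round such matrices as in \citet{nemirovski}: given $S=\sum_jv_jv_j^\T$, take $u=\sum_j\pm v_j$ with independent random signs. By Khintchine's inequality, $\E|u^\T x|^3\le3(x^\T Sx)^{3/2}$ for all $x$, so $\E|u|_3^3\le3\Gamma(S)$.

Draw $w_0\sim\cN(0,\delta^2I)$. By Markov's inequality and Lemma \ref{lem:shift}, $|w_0-w^*|_3\le2\delta$ with probability at least $\frac12e^{-1/(2\delta^2)}$. Assume this holds. By trying a grid of values, we may assume we have $\hat\lambda$ within $\delta^3$ of $\lambda$. Let $H=\nabla^2f(w_0)-\hat\lambda I$. H\"older's inequality gives
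\begin{equation}\label{eq:hess}
|u^\T(H-H^*)u|\le C_1\delta^3\nu(u)^2\quad\text{for all } u.
\end{equation}

\paragraph{Removing the direction of positive curvature.}
Maximize $\tr(HS)$ over $S\succeq0$ with $\tr S\le1$ and $\Gamma(S)\le\delta^3$, and call the value $\mu$. Since $uu^\T/\nu(u)^2$ is feasible, $u^\T Hu\le\mu\nu(u)^2$ for all $u$.

Round the optimal $S$ using $v_j=S^{1/2}o_j$, where the $o_j$ are an orthonormal eigenbasis of $S^{1/2}HS^{1/2}$. The resulting vector $u_1$ has $u_1^\T Hu_1=\mu$, and $\nu(u_1)\le5$ with probability at least $1/2$. Assume this, and set $g=Hu_1$, so that $\|g\|\le C$. We claim that
\begin{equation}\label{eq:concave}
u^\T H^*u\le C\delta^3\bar\nu(u)^2\quad\text{for all } u,\qquad\text{where }\bar\nu(u)=\nu(u)+|g^\T u|/\delta^3 .
\end{equation}
By \eqref{eq:hess} it is enough to prove this for $H$. It is clear if $\mu\le(50C_1+1)\delta^3$. Otherwise \eqref{eq:hess} gives $u_1^\T H^*u_1>0$, so $u_1^\T w^*\ne0$. Given $u$, choose $t$ with $u+tu_1\perp w^*$. Applying \eqref{eq:hess} to this vector,
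\[
u^\T Hu+2t\,g^\T u+t^2\mu\le2C_1\delta^3\nu(u)^2+50C_1\delta^3t^2 .
\]
Hence $u^\T Hu\le2C_1\delta^3\nu(u)^2+(g^\T u)^2/\delta^3$, which proves \eqref{eq:concave}.

\paragraph{The second program.}
By trying another grid, we may assume we have $\tau$ within $\delta^3$ of $g^\T w^*$. Let $q$ be the second-order Taylor polynomial of $f$ at $w_0$, so that $|f(w)-q(w)|\le C|w-w_0|_3^3$. Maximize $q(\bar w)+\frac12\tr(\nabla^2f(w_0)S)$ over $\bar w$ and $S\succeq0$, subject to
\[
\|\bar w\|^2+\tr S=1,\qquad
\Gamma\big(S+(\bar w-w_0)(\bar w-w_0)^\T\big)\le8\delta^3,\qquad
(g^\T\bar w-\tau)^2+g^\T Sg\le\delta^6 .
\]
This is a convex program in the variables $\bar w$ and $\bar w\bar w^\T+S$, and $(\bar w,S)=(w^*,0)$ is feasible.

Round the optimal $S$ using its own eigenvectors, so that $\|u\|^2=\tr S$. Since $\|\bar w\|\le1\le\max_\pm\|\bar w\pm u\|$, there is $t\in[-1,1]$ for which $\hat w=\bar w+tu$ is a unit vector. We output $\hat w$.

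\paragraph{Analysis.}
Put $\bar u=\bar w-w^*$ and $Q(x)=\frac12x^\T H^*x$. The constraints give $\bar\nu(\bar u)\le C$ and $\E\bar\nu(u)^3\le C$. By Taylor's theorem,
\begin{equation}\label{eq:lag}
\Big|f(w^*+x)-f(w^*)-\frac\lambda2\big(\|w^*+x\|^2-1\big)-Q(x)\Big|\le C|x|_3^3 .
\end{equation}
The optimal value of the program is $\E q(\bar w+u)\ge q(w^*)$, so $\E f(\bar w+u)\ge f(w^*)-C\delta^3$. As $\E\|\bar w+u\|^2=1$, inequality \eqref{eq:lag} gives $\E Q(\bar u+u)\ge-C\delta^3$.

Together with the upper bound \eqref{eq:concave} and the symmetry of $u$, this gives $\E|Q(\bar u\pm u)|\le C\delta^3$. Likewise $|Q(\bar u)|\le C\delta^3$, by \eqref{eq:concave} and the identity $Q(\bar u)=\E Q(\bar u+u)-\E Q(u)$. A quadratic on $[-1,1]$ is controlled by its values at $-1$, $0$ and $1$. Therefore $\E\max_{|t|\le1}|Q(\bar u+tu)|\le C\delta^3$, and \eqref{eq:lag} yields
\[
\E|f(\hat w)-f(w^*)|\le C\delta^3 .
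\]
So one trial succeeds with probability at least $\frac18e^{-1/(2\delta^2)}$. We run $O(e^{1/(2\delta^2)})$ trials and keep the best output. The grids have size $\poly(1/\delta)$. The convex programs can be solved in polynomial time to any inverse polynomial accuracy, which affects only the constants. \qed

\section{Proof of Theorem \ref{thm:test}}\label{app:test}

\paragraph{Part (i).}
We use the same initializations for the original data and for each permutation. The p-value is $(1+K)/(B+1)$, where $K$ counts the permutations whose statistic is at least the original one. The level is $\alpha$ by exchangeability.

The function $t_+^k$ is $k$-Lipschitz on $(-\infty,1]$. By symmetrization and contraction, the empirical measure $P_n$ of any distribution $P$ on the unit ball satisfies $\E\rho_k(P_n,P)\le C/\sqrt n$. Combining this with \eqref{eq:restarts}, with probability at least $1-\beta/2$,
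\[
\widehat T_N\ge\rho_k(P,Q)-C\big(n^{-1/2}+(\log N)^{-s/2}\big).
\]

For a random permutation, $T_{d,k}$ is twice the RKS distance between the first half of the data and the pooled empirical measure. Sampling without replacement gives no larger expectations of convex functions of the sum than sampling with replacement \citep[Proposition A.1.9]{vw}. So the permuted $T_{d,k}$, and hence the permuted $\widehat T_N$, has expectation at most $C/\sqrt n$.

Each permuted statistic therefore reaches $\tau=4C/(\alpha\beta\sqrt n)$ with probability at most $\alpha\beta/4$. With probability at least $1-\beta/2$, at most $\alpha B/2$ of them do. If also $\widehat T_N\ge\tau$, then the p-value is at most $\alpha$. This proves (i).

\paragraph{Part (ii).}
Choose $\gamma'\in(\gamma k/2,1)$, and let $\ell$ be given by the hypothesis for $Ak$ and $\gamma'$. Map an equation $(I,y)$ to the unit vector with entries $s_i/\sqrt\ell$ on $I$ and zeros elsewhere, where the signs $s_i$ are uniform subject to $\prod_{i\in I}s_i=y$. Let $P$ be the law of this vector when $y$ is uniform. We can sample from $P$ directly. For noisy XOR equations, the law $Q$ of the vector has density $1+\frac12\prod_{i\in I}s_i\chi_i$ with respect to $P$.

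Take $w=\chi/\sqrt D$ and $b=(\ell-1)/\sqrt{\ell D}$. This neuron equals $(\ell D)^{-k/2}$ if $s_i=\chi_i$ for all $i\in I$, and vanishes otherwise. Hence
\[
\rho_k(P,Q)\ge\epsilon:=2^{-\ell-1}(\ell D)^{-k/2}.
\]
For large $D$, a test as in (ii) would use at most $D^{Ak}$ equations and time at most $\exp(D^{\gamma'})$. It would distinguish the two kinds of equations with advantage $1/3$, contrary to the hypothesis. \qed

\end{document}
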